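# Scheduling in Wireless Cells under Partial Laws of Large Numbers: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the Strong Law of Large Numbers (SLLN) is needed for opportunistic scheduling in a single cell with saturated links. For $n$ ON/OFF links, the usual assumption asks $2^n-1$ state frequencies to converge. We assume only that $d$ prescribed time averages converge, and compare the scheduler asymptotically with the best schedule in hindsight. For the ON/OFF downlink and fixed small $\epsilon$, we prove that $d=2^{\Theta(\sqrt{n\ln(1/\epsilon)})}$ averages are necessary and sufficient to lose at most a fraction $\epsilon$ of the rates for every smooth, concave, nondecreasing utility. The greedy gradient scheduler attains this guarantee. We also treat the regime below the threshold. If the joint frequencies of every $k\ll\sqrt n$ links converge, the best achievable fraction is $(k^2/n)^{2/3}$ for the worst utility and $k/\sqrt n$ for max-min fairness, up to factors logarithmic in $n/k^2$. The achievability results extend to finite-state OFDMA, broadcast and multiple access cells. In contrast, some conflict graphs of bounded degree need $2^{\Omega(n)}$ averages.

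## I. Introduction

A wireless scheduler must commit resources before it knows what the channels will do next. Its performance guarantees therefore rest on some regularity of the channel process. Max-weight and gradient schedulers were first analyzed for i.i.d. or Markov inputs [1], [2]. Li and Negi [3] showed that a greedy rule remains arbitrarily close to optimal whenever the state frequencies converge, however slowly. They also pointed out that $n$ ON/OFF links have $2^n-1$ such frequencies. Their algorithm avoids estimating these parameters, but its guarantee still assumes that all of them exist.

At the other extreme, one can drop all assumptions. Then the hindsight optimum is in general out of reach [4], and one compares with a weaker benchmark, such as a scheduler with bounded lookahead [5]. Neither approach covers the case where small groups of links have stable statistics while the correlations among large groups keep changing.

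In this paper we assume that $d$ time averages converge and leave the state sequence otherwise arbitrary. We ask what fraction $\gamma$ of the hindsight rates can be guaranteed asymptotically. For the downlink with $n$ saturated ON/OFF links, the answers are as follows.

1. **Near-optimality has a square-root threshold.** Let $2^{-cn}\le\epsilon\le1/15$. The greedy rule achieves $\gamma=1-\epsilon$ for all smooth, concave, nondecreasing utilities once $2^{O(k)}$ suitable frequencies of at most $k=O(\sqrt{n\ln(1/\epsilon)})$ links converge. The order of $k$ and the order of $\log d$ are both optimal, over all schedulers and all choices of averages.
2. **Below the threshold there are two exponents.** Suppose the joint frequencies of every $k$ links converge, and let $\kappa=n/k^2$ be large. Up to factors logarithmic in $\kappa$, the best $\gamma$ is $\kappa^{-2/3}$ for the worst utility and $\kappa^{-1/2}$ for max-min fairness. For $k\ge\log_2n$, no other choice of $2^k$ averages improves these orders.

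The assumption in 2) determines the capacity region only within a factor of order $\kappa$, so planning for the worst consistent region guarantees only order $1/\kappa$. Our algorithms do better by combining proportional fair scheduling with late corrections to small sets of links.

Our analysis draws on approximation theory. The scale $\sqrt n$ comes from the approximate inclusion-exclusion theorem of Linial and Nisan [6], sharpened in [7], [8]. Its dual form is bounded indistinguishability [9]. The count $2^{\Theta(\sqrt n)}$ is the known approximate rank of set disjointness [10], [11], and we adapt Sherstov's pattern matrix method [12] to handle arbitrary averages. These works concern static approximation. The contribution here is the online scheduling theory, including the two algorithms below the threshold and the matching converses.

The closest online results concern fair division when each agent's total value is known, which resembles $k=1$. Banerjee *et al.* [13] obtain a logarithmic ratio for Nash welfare, and our Lemma 4 uses the same kind of potential argument. Barman *et al.* [14] obtain a ratio of about $\sqrt n$ for max-min welfare. Their idea of helping agents that are running out of opportunities is behind Algorithm 3. Exploiting restrictions on an otherwise arbitrary input is also the theme of opportunistic approachability [15].

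Section II gives the model and Section III the algorithms. Section IV proves their guarantees, Section V proves the converses, and Section VI concludes.

## II. Network Model and Problem Formulation

### A. Wireless Network

There are $n$ saturated links, each with a state in a finite set $S$. In slot $t$ the scheduler observes $s(t)\in S^n$ and chooses a rate vector $v(t)\in\Xi(s(t))$. It may use the past and private randomness. Each $\Xi(s)\subset[0,r]^n$ is compact, convex and closed under decreasing coordinates. Convexity represents time sharing within a slot.

For $w\succeq0$ and a distribution $\pi$ on $S^n$, define
$$h(w,s)=\max_{v\in\Xi(s)}w^Tv,\qquad \Lambda(\pi)=\sum_s\pi(s)\Xi(s).$$
The capacity region $\Lambda(\pi)$ has support function $h(w,\pi)=E_\pi h(w,s)$.

We call the network a *cell* if, for each $w\succeq0$, there are a measure $d\xi$ and functions $\phi_i\ge0$ such that
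$$h(w,s)=\int\max_{i:w_i>0}\phi_i(\xi,s_i)\,d\xi .\tag{1}$$
The following networks are cells.

- **TDMA.** Here $h(w,s)=\max_iw_ir_i(s_i)$. The *ON/OFF downlink* is the case $r_i(s_i)=s_i\in\{0,1\}$.
- **OFDMA with fixed power per carrier.** Here $h$ is a sum of such maxima.
- **The scalar Gaussian broadcast channel** with gains $s_i$ and power $P$ per slot. Here $h(w,s)=\int_0^P\max_i\frac{w_is_i}{1+s_i\xi}\,d\xi$ [16].
- **The scalar Gaussian multiple access channel** with received powers $s_i$. Here $h(w,s)=\int_0^\infty\ln(1+\sum_{i:w_i>\theta}s_i)\,d\theta$ [17]. To obtain (1), use $\ln(1+G)=\int_0^\infty(1-e^{-uG})e^{-u}\,du/u$ and $1-e^{-u\sum s_i}=E\max_i\mathbf 1\{E_i<us_i\}$, where the $E_i$ are independent unit exponentials.

### B. Optimization Problem

Let $\pi_{a,b}$ be the empirical state distribution on the slots $(a,b]$. Write $\pi_t=\pi_{0,t}$ and $x(t)=\frac1t\sum_{\tau\le t}v(\tau)$.

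A *utility* is a continuous nondecreasing function $U$ on $\mathbb R_+^n$. We call it *smooth* if it is also concave and continuously differentiable. The best value in hindsight is
$$\textsf{OPT}(t):\quad\max_{z\in\Lambda(\pi_t)}U(z).$$

The uncertain parameters are specified by a map $Y:S^n\to\mathbb R^d$. Our only assumption on the state sequence is that the limit
$$y=\lim_{t\to\infty}\frac1t\sum_{\tau\le t}Y(s(\tau))\tag{2}$$
exists. The scheduler does not know $y$, and $\pi_t$ need not converge. We call $Y$ *$k$-local* if each component depends on at most $k$ links. If the joint frequencies of every $k$ links converge, then (2) holds for every $k$-local $Y$.

A scheduler is *$\gamma$-optimal for $U$ under $Y$* if, on every sequence satisfying (2), with probability one,
$$\liminf_{t\to\infty}\Big[U(x(t))-\max_{z\in\Lambda(\pi_t)}U(\gamma z)\Big]\ge0 .$$

Throughout, $c$ and $C$ denote positive absolute constants. We write $x(A)=\sum_{i\in A}x_i$ for a set of links $A$. The vector $z|_A$ agrees with $z$ on $A$ and is zero elsewhere. A vector is *$m$-sparse* if it has at most $m$ nonzero entries.

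## III. Scheduling Algorithms

We first turn assumption (2) into a comparison between capacity regions, and then describe the schedulers.

### A. Transformed Problem

Let $\alpha_m(Y)$ be the least $\alpha\ge1$ such that
$$h(w,\pi)\le\alpha\,h(w,\pi')$$
whenever $w\succeq0$ is $m$-sparse and $E_\pi Y=E_{\pi'}Y$. For such $\pi,\pi'$, comparing support functions shows that
$$z\in\Lambda(\pi),\ z\text{ is }m\text{-sparse}\quad\Longrightarrow\quad z/\alpha_m\in\Lambda(\pi').\tag{3}$$
Splitting $w$ into $m$-sparse pieces gives $\alpha_n\le\lceil n/m\rceil\alpha_m$.

To bound $\alpha_m$ we need the following known result.

**Lemma 1 ([8]).** *For $2^{-m}\le\epsilon\le1/3$, the least degree of a real polynomial that is within $\epsilon$ of the OR function on $\{0,1\}^m$ is $\Theta(\sqrt{m\ln(1/\epsilon)})$.*

For smaller $\epsilon$ the upper bound still holds, since OR has degree $m$.

**Lemma 2.** *Let $1\le m\le n$ and $0<\epsilon\le1/3$. There are $k\le\min\{m,C\sqrt{m\ln(1/\epsilon)}\}$ and a $k$-local $Y$ with*
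$$d\le65\,n\,\epsilon^{-2}(8en/m)^{2k}|S|^k$$
*such that $\alpha_m(Y)\le(1+\epsilon)/(1-\epsilon)$ in every cell.*

The proof sparsifies a polynomial by sampling its monomials, as in [18]. Related coefficient bounds appear in [19].

*Proof.* Apply Lemma 1 with error $\epsilon/4$, symmetrize, and subtract the constant term. This gives a univariate polynomial $q$ of degree $k$ with $q(0)=0$ and $|q(j)-1|\le\epsilon/2$ for $j=1,\dots,m$.

Let $A$ be the sum of the absolute coefficients in the multilinear form of $q(b_1+\dots+b_n)$ on $\{0,1\}^n$. Interpolate $q$ at $0,\ell,\dots,k\ell$, where $\ell=\lfloor m/k\rfloor\ge m/(2k)$. Each linear factor has absolute coefficient sum at most $2n$, so
$$A\le2\sum_{j=0}^k\frac{(2n/\ell)^k}{j!\,(k-j)!}\le2(8en/m)^k .$$

Sample $\lceil16nA^2/\epsilon^2\rceil$ monomials independently, with probabilities proportional to their absolute coefficients. Give each the coefficient $\pm A$ with its original sign, and let $P$ be their average. By Hoeffding's inequality and a union bound over $\{0,1\}^n$, some outcome is everywhere within $\epsilon/2$ of $q(\sum b_i)$. Since $P$ has no constant term,
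$$(1-\epsilon)\,\mathrm{OR}(b)\le P(b)\le(1+\epsilon)\,\mathrm{OR}(b)\qquad\text{whenever }\textstyle\sum_ib_i\le m .\tag{4}$$

For each monomial of $P$, include in $Y$ the indicators of all joint states of its links. Let $w$ be $m$-sparse. By (1), $h(w,s)$ is the integral over $\xi$ and $\theta>0$ of $\mathrm{OR}(b)$, where $b_i=\mathbf 1\{w_i>0,\ \phi_i(\xi,s_i)>\theta\}$. For each $(\xi,\theta)$, the mean of $Y$ determines the mean of $P(b)$. Taking expectations in (4) and integrating proves the claim. ∎

### B. Algorithm Description

The first scheduler is the greedy rule of [2], [3], specialized to our problem. It never evaluates $Y$.

> **Algorithm 1 (Greedy Scheduling).** In slot $t$, choose $v(t)\in\Xi(s(t))$ maximizing $\nabla U(x(t-1))^Tv$, where $x(0)=0$.

The other two schedulers are meant for the case where $\alpha_m\le2$ only for some small $m$. Put
$$\rho=n/m,\qquad H=10\ln(360\rho^2).$$
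Both share each slot among components of two kinds. Each component makes decisions and keeps totals as if it owned the whole slot.

- The *proportional fair (PF)* component has cumulative service $X(t)$. In slot $t$ it maximizes $\sum_iv_i/(X_i(t-1)+r)$. We write $p(t)=(X(t)+r\mathbf 1)/t$.
- A *tracker* with target $u$ runs on a given interval. It starts from $Q=0$, chooses $v$ to maximize $Q^Tv$, and updates $Q\leftarrow[Q+u-v]^+$.

Targets are computed from the sets
$$\Sigma(t)=\mathrm{conv}\{z\in\Lambda(\pi_t):z\text{ is }m\text{-sparse}\},$$
$$\Gamma(t)=\{z\succeq0:\ z|_A\in\Lambda(\pi_t)\text{ whenever }|A|\le m\}.$$
Up to constant factors, these are inner and outer estimates of the future capacity region. Note that $\Lambda(\pi_t)\subset\Gamma(t)$, and that for every integer $R\ge1$,
$$z\in\Gamma(t),\ |A|\le Rm\quad\Longrightarrow\quad z|_A\in R\,\Sigma(t).\tag{5}$$

> **Algorithm 2 (General Utilities).** Let $R=\lceil(\rho H)^{1/3}\rceil$, $\delta=1/R$, $t_1=1$ and $t_{f+1}=\lceil(1+\delta)t_f\rceil$.
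>
> **Step 1.** At time $t_f$, choose $u_f\in\frac12\Sigma(t_f)$ maximizing $U\big((p(t_f)+\delta u)/6\big)$.
>
> **Step 2.** On $(t_f,t_{f+1}]$, give half of each slot to PF and half to a tracker with target $u_f$.

For weighted max-min fairness, $U(x)=\min_ix_i/a_i$ with all $a_i>0$, we make corrections on several time scales.

> **Algorithm 3 (Max-Min Fairness).** Let $R=2^L$ be the least power of two with $R\ge\max\{2,\sqrt\rho\}$, and let $K=4\rho H/R$. For each power of two $\tau\ge R$, each $T\in[2\tau,4\tau)$ and each $l=0,\dots,L$, let $t_l$ be the largest multiple of $2^{-l}\tau$ with $t_l+2^{-l}\tau\le T$.
>
> **Step 1.** At time $t_l$, choose a set $A_l$ with $|A_l|\le(R+1)m$ and a vector $z_l\in3\cdot2^{-l}\Gamma(t_l)$ to maximize
> $$\min_{i\notin A_l}\,(Kp_i(t_l)+z_{l,i})/a_i .$$
> Require $A_0=\emptyset$ and $z_L=0$. An empty minimum is $+\infty$.
>
> **Step 2.** For $l\ge1$, run a tracker on $(t_l,t_l+2^{-l}\tau]$ with target $\dfrac{2^l}{12(R+1)}\,z_{l-1}|_{A_l}$.
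>
> **Step 3.** Give half of each slot to PF and a share $1/(4L)$ to each active tracker.

Given $\tau$ and $l$, the time $t_l$ determines $t_{l-1}\le t_l$. Hence Steps 1 and 2 are performed once for each $(\tau,l,t_l)$ and need no knowledge of $T$. At most two values of $\tau$, and so at most $2L$ trackers, are active at once.

Algorithms 2 and 3 store the empirical distribution. We make no claim that they are computationally efficient.

## IV. Optimality Proof

In this section the network is fixed, the sequence satisfies (2), and $o(\cdot)$ refers to time.

### A. Limit Regions

Define
$$\mathcal P=\{\pi:E_\pi Y=y\},\qquad\Lambda_-=\bigcap_{\pi\in\mathcal P}\Lambda(\pi).$$
Call windows $(a,b]$ *long* if $b\to\infty$ and $(b-a)/b$ stays bounded away from zero. By (2), the average of $Y$ over long windows tends to $y$. Compactness then gives
$$\mathrm{dist}(\pi_{a,b},\mathcal P)\to0\quad\text{on long windows}.\tag{6}$$
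The next lemma plays the role of the fluid limits in [3].

**Lemma 3.** *Let $t\to\infty$, $t\le t'\le4t$ and $\mathrm{dist}(u,\Lambda_-)\to0$. Let the weights $w(\tau)\succeq0$ be uniformly bounded and equicontinuous as functions of $\tau/t$. Then*
$$\sum_{t<\tau\le t'}\big[h(w(\tau),s(\tau))-w(\tau)^Tu\big]\ge-o(t).$$
*In particular, a tracker with target $u$ on $(t,t']$ delivers at least $(t'-t)u-o(t)$.*

*Proof.* Fix $\eta>0$ and split the interval into windows of length $\lfloor\eta t\rfloor$. The remainder contributes $O(\eta t)$. Freezing $w$ on each window changes the sum by at most $\omega(\eta)t$, where $\omega(\eta)\to0$ as $\eta\to0$. By (6), $u$ is within $o(1)$ of the capacity region of each window. Thus each frozen sum is at least $-o(t)$, and the first claim follows by letting $\eta\to0$.

For a tracker, $\|Q\|^2$ increases in each slot by at most $2Q^T(u-v)+O(1)$. The first claim with $w=Q/t$ gives $\|Q(t')\|^2=o(t^2)$. The service delivered is at least $(t'-t)u-Q(t')$. ∎

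### B. Optimality above the Threshold

**Theorem 1 (near-optimality).** *Let $2^{-n}\le\epsilon\le1/3$. There are $k=O(\sqrt{n\ln(1/\epsilon)})$ and a $k$-local $Y$ with $d\le(2|S|)^{O(k)}$ such that, in every cell, Algorithm 1 is $(1-\epsilon)$-optimal under $Y$ for every smooth utility.*

*Proof.* Fix $u\in\Lambda_-$ and put $w(t)=\nabla U(x(t-1))$. Uniform continuity of the gradient, followed by concavity and the greedy choice, gives
$$\begin{aligned}tU(x(t))-(t-1)U(x(t-1))&=U(x(t-1))+w(t)^T(v(t)-x(t-1))+o(1)\\&\ge U(u)+h(w(t),s(t))-w(t)^Tu+o(1).\end{aligned}$$
Since $x(t)$ moves by $O(1/t)$ per slot, Lemma 3 applies on dyadic intervals. Summing gives $\liminf U(x(t))\ge\max_{\Lambda_-}U$.

By (3) and (6), every point of $\Lambda(\pi_t)/\alpha_n$ is within $o(1)$ of $\Lambda_-$. Hence Algorithm 1 is $(1/\alpha_n)$-optimal. Now apply Lemma 2 with $m=n$ and error $\epsilon/2$. The bound on $d$ follows because $\ln n$ and $\ln(1/\epsilon)$ are both $O(\sqrt{n\ln(1/\epsilon)})$. ∎

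### C. Optimality below the Threshold

Assume now that $\alpha_m\le2$, so that $\alpha_n\le4\rho$. By (3), (6) and convexity, every point of $\frac12\Sigma(t)$ is within $o(1)$ of $\Lambda_-$. So Lemma 3 applies to all trackers in Algorithm 2 and, by (5), to all trackers in Algorithm 3.

Call link $i$ *dead* if $h(e_i,\pi)=0$ for some, and hence all, $\pi\in\mathcal P$. Otherwise call it *live*. Since there are finitely many states, a dead link can receive service in only $o(t)$ of the first $t$ slots. It therefore affects utilities by $o(1)$, and below we restrict all vectors and regions to the live links.

On the live links, $\Lambda_-$ contains a strictly positive point. Additive errors $o(1)$ between regions are thus multiplicative errors $1+o(1)$. In particular, (3) and (6) give
$$\Lambda(\pi_{a,b})\subset3\Gamma(t)\tag{7}$$
for long windows, once $b$ and $t$ are large.

The key lemma says that PF is far behind any competing schedule on only a few links.

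**Lemma 4.** *For all large $t$, every $z\in\Lambda(\pi_t)$ satisfies $\sum_iz_i/p_i(t)\le nH$.*

The proof is in the Appendix. Counting the large terms of this sum gives two consequences.

- **(P1)** If $z\in\Lambda(\pi_t)$, then $z_i\le(\rho H/R)p_i(t)$ outside a set of at most $Rm$ links.
- **(P2)** If $z\in\Gamma(t)$, then $z_i\le\rho Hp_i(t)$ outside a set of at most $m$ links.

For (P2), the restriction of $z$ to $m$ violating links would contradict the lemma.

**Theorem 2 (below the threshold).** *Let $k\ge1$ and $\kappa=n/k^2\ge2$. There are a $k$-local $Y$ with $d\le n(\kappa|S|)^{O(k)}$ and a choice of $m$ such that, in every cell and under $Y$:*

1. *Algorithm 2 is $c(\kappa\ln\kappa)^{-2/3}$-optimal for every utility.*
2. *Algorithm 3 is $(c\,\kappa^{-1/2}/\ln\kappa)$-optimal for weighted max-min fairness.*

The idea is to split the hindsight schedule at a time shortly before the horizon. Properties (P1) and (P2) bound each part by a multiple of the PF service, except on a small set of links. Small sets can be served whatever the future correlations are.

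*Proof.* Take $m=\max\{1,\lfloor ck^2\rfloor\}$ with $c$ small, and apply Lemma 2 with $\epsilon=1/3$. Then $Y$ is $k$-local and has the stated size, $\alpha_m\le2$, and $\rho=O(\kappa)$.

*Part 1.* Let $T\in[t_{f+1},t_{f+2})$ be large, and write $t=t_f$ and $p=p(t)$. Since $\delta\le1/2$, we have $T\le3t$ and $(T-t)/T\le2\delta$. Lemma 3 gives
$$x(T)\succeq(p+\delta u_f)/6-o(1).\tag{8}$$

Take any $z\in\Lambda(\pi_T)$. Splitting at $t$ and using (7),
$$z\preceq z'+6\delta z'',\qquad z'\in\Lambda(\pi_t),\quad z''\in\Gamma(t).$$
By (P1), (P2) and (5),
$$z\preceq(\rho H/R+6\delta\rho H)\,p+\sigma\qquad\text{for some }\sigma\in(R+6\delta)\Sigma(t)\subset7R\,\Sigma(t).$$
Since $\rho H\le R^3$ and $\delta=1/R$, it follows that $z\preceq14R^2(p+\delta u)$ for some $u\in\frac12\Sigma(t)$. The choice of $u_f$ and (8) now give
$$U(x(T))\ge U\big(z/(84R^2)\big)-o(1),$$
uniformly in $z$. Finally, $R^2=O((\kappa\ln\kappa)^{2/3})$.

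*Part 2.* If some link is dead, the optimum tends to zero and there is nothing to prove. Otherwise take a large $T\in[2\tau,4\tau)$ and let $\lambda$ be the value of $\textsf{OPT}(T)$, so that $\lambda a\in\Lambda(\pi_T)$. We claim that
$$\lambda a_i\le Kp_i(t_l)+z_{l,i}\qquad\text{for all }l\text{ and all }i\notin A_l .\tag{9}$$
By Step 1, it suffices to exhibit one admissible pair with this property for each $l$.

For $l=0$, take the empty set and the vector $\lambda a$, which lies in $3\Gamma(t_0)$ by (7). For $l\ge1$ we have $(T-t_l)/T\le2^{-l}$, so
$$\lambda a\preceq z'+3\cdot2^{-l}z'',\qquad z'\in\Lambda(\pi_{t_l}),\quad z''\in\Gamma(t_l).$$
If $l<L$, take the exceptional set of $z'$ in (P1) and the vector $3\cdot2^{-l}z''$. If $l=L$, add the exceptional set of $z''$ in (P2) and take the zero vector. This works because $\rho H/R+3\rho H/R=K$. Thus (9) holds.

The PF component gives $x_i(T)\ge p_i(t_l)/8-o(1)$ for every $l$. By Lemma 3, the tracker of level $l$ gives
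$$x_i(T)\ge\frac{z_{l-1,i}}{192L(R+1)}-o(1)\qquad\text{for }i\in A_l .$$
If link $i$ belongs to no $A_l$, use (9) at level $L$. Otherwise let $l\ge1$ be the first level with $i\in A_l$, and use (9) at level $l-1$. In both cases
$$\lambda a_i\le\big(8K+192L(R+1)\big)x_i(T)+o(1).$$
The coefficient is $O(\sqrt\kappa\ln\kappa)$. ∎

## V. Converse Proof

We now show that no scheduler improves these orders, apart from the logarithmic factors in Theorem 2. All links in this section are ON/OFF. Distributions are *$k$-indistinguishable* if they have the same marginals on every $k$ links.

### A. Hiding a Change of Distribution

The first lemma reduces the converse to a game with two phases.

**Lemma 5.** *Let $\pi^0,\dots,\pi^J$ give the same mean to $Y$, and let $0<\delta<1$ and $g>0$. Suppose that for every $z\in\Lambda(\pi^0)$ there is $j\ge1$ with*
$$\max_{z'\in\Lambda(\pi^j)}U((1-\delta)z+\delta z')\le\max_{z''\in\Lambda((1-\delta)\pi^0+\delta\pi^j)}U(\gamma z'')-g .$$
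*Then no scheduler is $\gamma$-optimal under $Y$ for $U$, or for any utility uniformly within $g/3$ of $U$.*

*Proof.* Let epoch $b$ end at time $T_b=b!$. For large $b$, use frequencies $\pi^0$ until time $(1-\delta)T_b$, and $\pi^{j_b}$ for the rest of the epoch. Within each phase, order the states so that every prefix count is within a constant of its nominal value. Then (2) holds for every choice of $(j_b)$.

Choose the $j_b$ independently and uniformly. At the end of each first phase, the scheduler's average is within $o(1)$ of $\Lambda(\pi^0)$. With conditional probability at least $1/J$, the index $j_b$ then forces a shortfall of $g-o(1)$ at $T_b$. This happens infinitely often almost surely. By Fubini's theorem, some fixed sequence defeats the scheduler. Perturbing $U$ by $g/3$ leaves a shortfall of $g/3-o(1)$. ∎

Our utilities will be minima of nonnegative linear forms $\ell_j$. The smooth utilities $-\eta\ln\sum_je^{-\ell_j/\eta}$ approximate them uniformly as $\eta\to0$, so the converses hold for smooth utilities too.

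**Lemma 6.** *If $M\ge4k^2$, there are two laws for $q\in[0,1]$, called good and bad, with the same first $k$ moments, such that*
$$\Pr\nolimits_{\rm good}(q=1/M)\ge4/5,\qquad\Pr\nolimits_{\rm bad}(q\ne0)\le k^2/M .$$

This is a form of the lower bound in [6].

*Proof.* By Markov's inequality for polynomials, $|P(1/M)-P(0)|\le(2k^2/M)\max_{[0,1]}|P|$ whenever $\deg P\le k$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma^+-\sigma^-$ of total mass zero and total variation at most $2k^2/M$. The measures $\delta_{1/M}+\sigma^-$ and $\delta_0+\sigma^+$ have equal moments up to order $k$, and mass at most $1+k^2/M$. Normalize them. ∎

To make a group of links *good* or *bad*, draw $q$ from the corresponding law and turn its links ON independently with probability $q$. The two cases are $k$-indistinguishable. In a good group, any given $M$ links include an ON link with probability at least $\frac45(1-e^{-1})>\frac12$. A bad group has an ON link with probability at most $k^2/M$.

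The next lemma passes from marginals to arbitrary averages. It is the pattern matrix method [12], followed by a correction that makes the means exactly equal.

**Lemma 7.** *Let $\pi^0,\dots,\pi^J$ be $k'$-indistinguishable laws of $n'\le n/4$ bits. Fix $n'$ disjoint groups of four links, and let $0<\theta<1$. Suppose that $Y$ is $k'$-local, or that $2^{k'}\ge2(d+1)J^2/\theta^2$.*

*Then one can select one "real" link from each group and find laws $\tilde\pi^0,\dots,\tilde\pi^J$ on $\{0,1\}^n$ that give the same mean to $Y$. Each $\tilde\pi^j$ is within total variation distance $\theta$ of a law $\hat\pi^j$ under which:*

1. *the real links have law $\pi^j$;*
2. *given that all real links are OFF, every other link is ON with probability at least $1/2$.*

*Proof.* Links outside the groups are always ON. Divide each group into two pairs, and let exactly one link of each pair be ON. These states form a cube $\{\pm1\}^{2n'}$, with one sign per pair.

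Choose the real link of group $u$ by choosing a pair $c_u$ and a sign $b_u$, uniformly and independently. Define $\hat\pi^j$ by drawing the real links from $\pi^j$ and the unchosen pairs uniformly. Properties 1 and 2 hold. These laws are $k'$-indistinguishable, which settles the local case.

In the other case, let $f$ be a function on the cube with Fourier coefficients $\hat f$. Let $\chi_u=\pm1$ encode the state of real link $u$. Then
$$E_{\hat\pi^j}f-E_{\hat\pi^0}f=\sum_{|A|>k'}\hat f(A_c)\,b^A\,\big(E_{\pi^j}\chi^A-E_{\pi^0}\chi^A\big).$$
Here $A_c=\{(u,c_u):u\in A\}$, and superscripts $A$ denote products over $A$. The functions $b^A$ are orthonormal, and a given Fourier index of size $a$ has the form $A_c$ with probability at most $2^{-a}$. Hence the mean square of this difference over $(b,c)$ is at most $2^{1-k'}\|f\|_2^2$.

Take an orthonormal basis $(f_a)$ of the span of $1,Y_1,\dots,Y_d$ on the cube. Let $\zeta_j$ be the signed measure whose density with respect to the uniform law is
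$$\sum_a\big(E_{\hat\pi^j}f_a-E_{\hat\pi^0}f_a\big)f_a .$$
It has mass zero and the same integral of $Y$ as $\hat\pi^j-\hat\pi^0$. By the Cauchy–Schwarz inequality, the measure $\zeta=\sum_j|\zeta_j|$ has expected mass at most $J\sqrt{(d+1)2^{1-k'}}\le\theta$. Fix a selection for which its mass is $\theta'\le\theta$, and set
$$\tilde\pi^j=(\hat\pi^j-\zeta_j+\zeta)/(1+\theta').$$
These are probability laws with equal means of $Y$. Each dominates $\hat\pi^j/(1+\theta')$, which gives the bound on total variation. ∎

### B. The ON/OFF Downlink

**Theorem 3 (converse).** *There are absolute constants $c,C,\kappa_0>0$ with the following property. In the ON/OFF downlink, let $k\ge1$ and $\kappa=n/k^2$. Suppose that $Y$ is $k$-local, or that $Y$ is arbitrary with $d\le2^k$ and $k\ge\log_2n$. Then, under $Y$:*

1. *If $2^{-cn}\le\epsilon\le1/15$ and $k\le c\sqrt{n\ln(1/\epsilon)}$, some smooth utility has no $(1-\epsilon)$-optimal scheduler.*
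2. *If $\kappa\ge\kappa_0$, some smooth utility has no $(C\kappa^{-2/3}\ln\kappa)$-optimal scheduler.*
3. *If $\kappa\ge\kappa_0$, the utility $\min_ix_i$ has no $C\kappa^{-1/2}$-optimal scheduler.*

*Proof.* In each part we build $k'$-indistinguishable laws on at most $n/4$ real links, and then apply Lemmas 7 and 5. In the local case we take $k'=k$. Otherwise we take $k'=k+\lceil2\log_2(2J/\theta)\rceil$.

*Part 1.* Let $J=2$, $\theta=\epsilon/100$ and $M=\lfloor n/8\rfloor-1$. For small $c$, Lemma 1 shows that no polynomial of degree $k'$ approximates OR on $M$ bits within $5\epsilon$. Linear programming duality then gives $k'$-indistinguishable laws $\nu^-,\nu^+$ under which some bit is ON with probabilities $\mu$ and $\mu+\beta$, where $\beta\ge10\epsilon$.

Use two single links $1,2$ and two groups $G_1,G_2$ of size $M$. In each slot, one of the three parts $\{1,2\}$, $G_1$, $G_2$ is active, chosen uniformly. The other parts are OFF. When active, links 1 and 2 are both ON. Under $\pi^0$ both groups use $\nu^-$. Under $\pi^j$, group $G_j$ uses $\nu^+$ instead. Take $\delta=1/2$ and
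$$U(x)=\min\{\tfrac\beta2x_1+x(G_1),\ \tfrac\beta2x_2+x(G_2)\}.$$

In the first phase, one of the single links, say link 2, has rate at most $1/6$. Choose $j=1$. The overall rate of link 2 is then at most $1/4$, so the scheduler obtains at most $\mu/3+\beta/8$. In hindsight, always preferring link 2 gives $\mu/3+\beta/6$, which is at most $1/3$.

For $\gamma=1-\beta/10$, the shortfall is therefore at least $\beta/24-\beta/30=\beta/120$. Each linear form is at most $3/2$ in any slot, so Lemma 7 reduces the shortfall by at most $3\theta<\beta/120$. Lemma 5 applies, and $\gamma\le1-\epsilon$.

In Parts 2 and 3 we take $\theta=n^{-3}$. Since $J\le n$, we have $k'=O(k)$.

*Part 2.* Let $J=2^B$ be within a factor two of $\kappa^{2/3}/\ln\kappa$, and let $\delta=\kappa^{-1/3}\ln^2\kappa\le1/2$. Label the indices $j$ by distinct strings $j_1\cdots j_B$ of $B$ bits. Form $J$ groups $W_j$ of size $\lfloor n/(8J)\rfloor$, and $2B$ groups $G_{b,0},G_{b,1}$ of size $\lfloor n/(16B)\rfloor$.

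The groups are independent, and each uses Lemma 6 with $M$ equal to its size. A bad $W$-group has an ON link with probability $O(J/\kappa)$, and a bad $G$-group with probability $O(B/\kappa)$. Under $\pi^0$, exactly the $W$-groups are good. Under $\pi^j$, exactly the $B$ groups $G_{b,1-j_b}$ are good. Let
$$U(x)=\min_j\Big[x(W_j)+\frac B\delta\sum_{b=1}^Bx(G_{b,j_b})\Big].$$

Knowing $j$, give the first phase to $W_j$, and divide the second phase equally among its $B$ good groups. Form $j$ is then at least $(1-\delta)/2\ge1/4$. Every other form contains a good $G$-group, whose rate is at least $\delta/(2B)$. So the hindsight value is at least $1/4$.

For any first phase, some $W_j$ has rate at most $1/J$. With this $j$, form $j$ ends at most at
$$\frac1J+O\Big(\frac{\delta J}\kappa\Big)+O\Big(\frac{B^3}{\delta\kappa}\Big)=O(\kappa^{-2/3}\ln\kappa).$$
Lemma 7 changes both values by $O(\theta B/\delta)=O(n^{-2})$, which is negligible.

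*Part 3.* Let $J=\lceil\sqrt\kappa\rceil$ and $\delta=1/2$, and form groups $W_1,\dots,W_J$ of size $M=\lfloor n/(4J)\rfloor$. With probability $1/2$, all real links are OFF. Otherwise the slot has a uniform type in $\{0,\dots,J\}$. Type 0 activates all real links, and type $j$ activates $W_j$. The active links share one value of $q$, drawn from the good or bad law with parameter $M$. Inactive real links are OFF.

Under $\pi^0$, only type 0 is good. Under $\pi^j$, all types except 0 and $j$ are good. Put $\eta=k'^2/M=O(J/\kappa)$.

Knowing $j$, give the first-phase slots of type 0 to $W_j$, and serve each other group in its own second-phase slots. By symmetry, every real link gets at least $1/(8(J+1)M)\ge1/(4n)$. By property 2 of Lemma 7, every other link can get $1/(4n)$ from the slots in which the real links are OFF. So the hindsight value is at least $1/(4n)$.

In the first phase, the total rate of the real links is at most $(1+J\eta)/(2(J+1))$. Choose the group $W_j$ with the smallest rate. In the second phase its rate is at most $2\eta/(2(J+1))$. Some link of $W_j$ therefore has overall rate at most
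$$\frac{1/J+3\eta}{4JM}=O(\kappa^{-1/2}/n).$$
Lemma 7 changes rates by at most $n^{-3}$, and Lemma 5 completes the proof. ∎

### C. Beyond a Single Cell

In a conflict graph, the rate vectors are the convex combinations of independent sets of ON links. The square-root threshold fails in this model, even at bounded degree.

**Theorem 4.** *For infinitely many $n$, there is a conflict graph on $n$ links, of degree at most $C$, with the following property. For every $Y$ with $d\le2^{cn}$, some smooth utility has no $0.97$-optimal scheduler.*

The proof uses the standard gap between planted and random parity equations [20], in the conflict graph of [21].

*Proof.* By Gallager [22], for infinitely many $N$ there is a binary matrix with $N$ columns, three ones per column and 300 ones per row, in which any $c'N$ columns are linearly independent over $\mathbb F_2$. Here $c'>0$ is a constant.

View its $N/100$ rows as Boolean variables, and column $e$ as a parity equation with right side $b_e$. Create a link for each equation and each assignment to its three variables. A link is ON if its assignment satisfies the equation. Two links conflict if they disagree on a variable.

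Under $\nu^+$, the vector $b$ is produced by a uniform assignment to the variables, and $N$ links can always be served. Under $\nu^-$, $b$ is uniform. The probability that $0.6N$ links can be served is then at most $2^{N/100}e^{-0.02N}\to0$, by Hoeffding's inequality. Any $c'N$ entries of $b$ are uniform under both laws, so the laws are $c'N$-indistinguishable.

Repeat Part 1 of Theorem 3 with two copies of this graph as $G_1,G_2$, two mutually conflicting links $1,2$, and $x(G_j)/N$ in place of $x(G_j)$. Now $\beta\ge1/3$, and we take $\theta=1/3000$. To apply Lemma 7, replace every link by four mutually conflicting copies that inherit its conflicts. The degree stays bounded and $n=\Theta(N)$. The same calculation excludes $\gamma=1-\beta/10<0.97$. ∎

## VI. Conclusion

For the saturated ON/OFF downlink, near-optimal scheduling for all smooth utilities needs a law of large numbers for $2^{\Theta(\sqrt n)}$ parameters at any fixed small loss. Under that assumption the ordinary greedy rule suffices. When only $k$-link frequencies converge and $k\ll\sqrt n$, the optimal exponents of $k^2/n$ are $2/3$ for general utilities and $1/2$ for max-min fairness. The logarithmic gaps in that regime remain open, as do efficient versions of Algorithms 2 and 3 and the threshold under primary interference.

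## Appendix: Proof of Lemma 4

Let $I$ be the set of live links, which we may assume is nonempty. Define
$$w_i(t)=\frac1{X_i(t)+r},\qquad N(t)=\sum_{i\in I}\ln(X_i(t)+r),\qquad\psi(t)=\frac{e^{N(t)/|I|}}t ,$$
where $X$ is extended to real times by rounding down. Thus $tw_i(t)=1/p_i(t)$, and $\psi(t)$ is the geometric mean of $p(t)$.

Consider a slot $\tau\le t$ in which no dead link can be served. Since $\ln(1+b)\ge b/2$ on $[0,1]$ and $w$ is nonincreasing,
$$N(\tau)-N(\tau-1)\ge\tfrac12h(w(\tau-1),s(\tau))\ge\tfrac12h(w(t),s(\tau)).$$
In the other $o(t)$ slots, $N$ does not decrease. Omitting those slots changes the region of a long window by a factor $1+o(1)$. Hence, for fixed $a\in(0,1/2]$ and large $t$,
$$N(t)-N(at)\ge\frac t5\,h(w(t),\pi_{at,t}).\tag{10}$$

We next bound $\psi$ from both sides. Let $z^*$ maximize the geometric mean over $\Lambda_-$, and let $g>0$ be the maximum. Since $p(t)$ is within $o(1)$ of $4\rho\Lambda_-$, eventually $\psi(t)\le5\rho g$.

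For the lower bound, take $a=1/2$ in (10). By (6) and the inequality of arithmetic and geometric means,
$$t\,h(w(t),\pi_{t/2,t})\ge(1-o(1))\sum_{i\in I}\frac{z_i^*}{p_i(t)}\ge(1-o(1))\frac{|I|g}{\psi(t)} .$$
So for large $t$,
$$\ln\frac{2\psi(t)}{\psi(t/2)}\ge\frac g{6\psi(t)} .$$
If $\psi(t)<2\psi(t/2)$, this gives $\psi(t)\ge g/(6\ln4)\ge g/9$. Thus $\psi(t)\ge\min\{2\psi(t/2),\,g/9\}$. Since $\psi$ is bounded away from zero on any fixed interval $[t_0,2t_0]$, iteration gives $\psi(t)\ge g/9$ for all large $t$.

Finally take $a=1/(8\rho)$. The two bounds on $\psi$ give
$$N(t)-N(at)=|I|\ln\frac{\psi(t)}{a\,\psi(at)}\le n\ln(360\rho^2).\tag{11}$$
By (6) and $\alpha_n\le4\rho$, we have $h(w,\pi_{at})\le(4\rho+o(1))\,h(w,\pi_{at,t})$ uniformly in $w\succeq0$ supported on $I$. Hence $h(w,\pi_t)\le2h(w,\pi_{at,t})$ for large $t$. Combining this with (10) and (11),
$$\max_{z\in\Lambda(\pi_t)}\sum_{i\in I}\frac{z_i}{p_i(t)}=t\,h(w(t),\pi_t)\le10\,n\ln(360\rho^2)=nH.\qquad∎$$
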